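# Reconnaissance with an Inexact Threat Function: Square-Root Error Growth with a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning is often posed as a constrained Markov decision process (CMDP). Maeda et al. showed that the threat function of one baseline policy certifies the safety of a whole class of secure policies. Their theorem needs the exact threat function. When it is known only to accuracy $\varepsilon$, existing guarantees of this kind lose $\varepsilon$ times the horizon. We show that the loss can be reduced to order $\varepsilon$ times the square root of the horizon, plus a horizon-free sampling term. We assume that cumulative danger is bounded and that an exact generative model can be called at run time. Our filter bounds the expected danger of every policy, and it leaves every secure policy untouched with high probability. For black-box policies and undiscounted or mildly discounted danger, we also determine the best possible worst-case loss, capped at the safety level, up to universal constants. In particular, the square root is optimal until the simulation budget is large enough to replace the learned function by rollouts.

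**Keywords:** safe reinforcement learning · constrained MDPs · shielding · minimax bounds

## 1 Introduction

An agent trained by reinforcement learning (RL) can be deployed on a vehicle or a robot only if accidents are known to be rare. The usual formulation is a constrained Markov decision process (CMDP), in which reward is maximized while the expected cumulative danger stays below a level $c$. Checking this constraint by sampling is expensive, and the check must be repeated whenever the policy changes.

The Reconnaissance and Planning (RP) algorithm of Maeda et al. [1] avoids the repetition. It first computes the *threat function* of a baseline policy $\eta$, the expected danger of taking an action and following $\eta$ afterwards. Their main theorem states that every policy $\pi$ in a class of *secure* policies, defined by thresholds $x_t$ on this function, satisfies

$$
\mathbb E[D_0^\pi(s_0)]\le \mathbb E[D_0^\eta(s_0)]+2\sum_{t=0}^{T-1}\beta^t x_t\,\mathbb E^\pi[z_t]. \tag{1}
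$$

Here $D^\pi_0$ is the expected cumulative danger, $T$ is the horizon, $\beta$ is the discount factor, and $z_t\in[0,1]$ measures the distance between $\pi$ and $\eta$.

In practice the threat function is learned by regression, and (1) says nothing about the resulting error. Later methods allow an error $\varepsilon$ but pay for it at every step. The safety bounds of SAILR [2] and ProSh [3] both lose order $\varepsilon/(1-\beta)$, and the bound of [3] is described there as tight. The learned function must then be more accurate than the safety level by a full factor of the horizon.

We show that the generative model already assumed by the RP algorithm removes most of this loss. We place a filter between the policy and the environment. It simulates a batch of single transitions at each step and uses them to maintain a risk budget, in which successive errors of the learned function largely cancel.

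Suppose that cumulative danger lies in $[0,1]$ and that the generative model is exact. Let $\delta$ be the probability with which the filter may interrupt a secure policy, and write $L=\log(3/\delta)$. We make three contributions.

1. **A version of (1) for learned threat functions.** With $2N$ simulated transitions per step, every filtered policy satisfies a bound of the form (1), with the additional term
$$O\Big(\varepsilon\sqrt{HL}+\sqrt{cL/N}+L/N\Big),\qquad H=\sum_{t<T}\beta^{2t}\le\min\Big\{T,\frac1{1-\beta^2}\Big\}.$$
2. **The optimal trade-off.** Let $T\ge4$, $\beta^T\ge1/2$ and $\delta\le1/32$. Consider filters that make $n$ simulator calls per step and see only the policy's current action distribution. Their smallest worst-case additional term, capped at $c$, is of order
$$\min\big\{c,\ \varepsilon T,\ \varepsilon\sqrt{TL}+\nu,\ T\nu\big\},\qquad \nu=\sqrt{cL/(n+1)}.$$
3. **Mean-square errors.** The square-root growth persists, with a worse dependence on $\delta$, if the error is small only in mean square along the trajectories of the unfiltered policy.

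Section 2 fixes notation. Section 3 states the main results, and Section 4 gives the algorithm. Section 5 discusses earlier work, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Background

We consider a CMDP with finite state and action sets $\mathcal S,\mathcal A$, transition kernel $P$, initial distribution $P_0$, stepwise danger $d\ge0$, horizon $T$ and danger discount $\beta\in(0,1]$. None of our upper bounds depends on $|\mathcal S|$ or $|\mathcal A|$. A policy maps each history $h_t=(s_0,a_0,\dots,s_t)$ to an action distribution $p_t=\pi(\cdot|h_t)$, which we call its *proposal*.

**Assumption 1.** Every feasible trajectory satisfies $\sum_{t<T}\beta^td(s_t,a_t)\le1$.

We make this assumption throughout. It holds when danger is the indicator of a crash that ends the episode, and it holds after rescaling for any bounded cumulative danger.

For a Markov baseline policy $\eta$, the action-threat and state-threat functions are

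$$
\mathcal T^\eta_t(s,a)=\mathbb E^\eta\Big[\sum_{k=t}^{T-1}\beta^{k-t}d(s_k,a_k)\,\Big|\,s_t=s,a_t=a\Big],\qquad D^\eta_t(s)=\sum_a\eta(a|s)\mathcal T_t^\eta(s,a),
$$

with $D_T^\eta=0$. We abbreviate $\bar D=\mathbb E[D_0^\eta(s_0)]$.

We recall the policy class of [1]. Fix thresholds $x_0,\dots,x_{T-1}\ge0$. An action $a$ is secure at $s$ if $\mathcal T^\eta_t(s,a)\le x_t$ for all $t$, and $S^{\eta,x}$ is the set of states with a secure action. A Markov policy belongs to $\Pi_G^{\eta,x}$ if

- it uses only secure actions on $S^{\eta,x}$, and
- at every other state, $\sum_a\pi(a|s)\mathcal T_t^\eta(s,a)\le D_t^\eta(s)$ for all $t$.

Theorem 1 of [1] gives (1) for this class, with $z_t=\mathbf 1_{s_t\in S^{\eta,x}}\,d_{TV}(p_t,\eta(\cdot|s_t))$.

## 3 Theory

Define the *forecast* of a history and the *advantage* of a proposal by

$$
F_t=\sum_{k<t}\beta^kd(s_k,a_k)+\beta^tD_t^\eta(s_t),\qquad A_t=\beta^t\Big(\sum_ap_t(a)\mathcal T^\eta_t(s_t,a)-D_t^\eta(s_t)\Big).
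$$

The forecast is the expected total danger if $\eta$ takes over at time $t$. Thus $F_t\in[0,1]$, and $F_T$ is the realized total danger. When $p_t$ is executed,

$$
\mathbb E[F_{t+1}\mid h_t]=F_t+A_t. \tag{2}
$$

**Definition 1 (Admissible policies).** An *allowance* is a sequence of known functions $y_t=y_t(h_t,p_t)\ge0$. It has *level* $c\in(0,1]$ if $\bar D+\sum_ty_t\le c$ for all trajectories and proposals. A policy is *admissible* if its trajectories almost surely satisfy $\sum_{k\le t}A_k\le\sum_{k\le t}y_k$ for all $t$.

**Lemma 1.** Every $\pi\in\Pi_G^{\eta,x}$ satisfies $A_t\le\beta^tx_tz_t$.

*Proof.* Outside $S^{\eta,x}$ we have $A_t\le0$ by definition. Inside it,
$$\beta^{-t}A_t\le\sum_a\big(p_t(a)-\eta(a|s_t)\big)_+\mathcal T_t^\eta(s_t,a)\le x_t\,d_{TV}(p_t,\eta(\cdot|s_t)),$$
because only actions in the support of $p_t$ contribute. ∎

Together with (2), this elementary observation removes the factor 2 from (1). The real difficulty is that admissibility cannot be checked without the exact threat function. From now on we are given only an estimate with

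$$|\hat{\mathcal T}_t(s,a)-\mathcal T_t^\eta(s,a)|\le\varepsilon\quad\text{for all }t,s,a.$$

The errors may be biased and arbitrarily correlated.

**Definition 2 (Filters and margins).** A *filter* knows $d,\eta,\hat{\mathcal T}$, the allowance and the numerical parameters, but not $P$. At each step it sees the history and the current proposal, and it has no other access to the policy. It may draw $n$ samples from $P(\cdot|s,a)$ at adaptively chosen pairs $(s,a)$. It then either executes the proposal or *intervenes* with a distribution of its own choice.

Let $B$ be the sum of $y_t$ over the steps before the first intervention. Given $\delta\in(0,1)$, the filter has *margin* $\Delta$ if:

- **(S)** for every policy, the filtered process satisfies $\mathbb E[F_T]\le\bar D+\mathbb E[B]+\Delta$;
- **(P)** for every admissible policy, the probability of any intervention in the episode is at most $\delta$.

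Probabilities and expectations include the filter's own samples. Both requirements are needed, since always following $\eta$ satisfies (S). Recall that $L=\log(3/\delta)$ and $H=\sum_{t<T}\beta^{2t}$.

**Theorem 1.** Let the allowance have level $c$, and let $N\ge1$. Algorithm 1 below uses at most $2N$ simulated transitions per step and has margin

$$
\Delta_N=10\,\varepsilon\sqrt{HL}+10\sqrt{\frac{cL}{N}}+\frac{24L}{N}.
$$

The proof is in Appendix A. To put the result in the form (1), let $\hat S$ be the set of states with an action satisfying $\hat{\mathcal T}_t(s,a)\le x_t+\varepsilon$ for all $t$. Then $S^{\eta,x}\subseteq\hat S\subseteq S^{\eta,x+2\varepsilon}$. We use the computable allowance

$$y_t=\beta^tx_t\,\mathbf 1_{s_t\in\hat S}\,d_{TV}(p_t,\eta(\cdot|s_t)). \tag{3}$$

**Corollary 1.** Suppose that $\bar D+\sum_t\beta^tx_t\le c\le1$. Under Algorithm 1 with allowance (3), every policy satisfies

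$$
\mathbb E[F_T]\le\bar D+\sum_{t<T}\beta^tx_t\,\mathbb E[\hat z_t]+\Delta_N,
$$

where $\hat z_t$ is $\mathbf 1_{s_t\in\hat S}$ times the total variation distance between the executed distribution and $\eta(\cdot|s_t)$. Every policy in the true class $\Pi_G^{\eta,x}$ runs without intervention with probability at least $1-\delta$.

*Proof.* These policies are admissible by Lemma 1, and $B\le\sum_t\beta^tx_t\hat z_t$. ∎

The factor 2 that we saved can pay for the margin. The threshold that [1, Corollary 1] prescribes for an exact threat function therefore remains valid for a learned one.

**Corollary 2.** Let $c\le1$, $g=c-\bar D>0$ and $x_t=g/(2\sum_{k<T}\beta^k)$. If

$$\varepsilon\le\frac{g}{40\sqrt{HL}}\qquad\text{and}\qquad N\ge\frac{2500\,cL}{g^2},$$

then every policy filtered as in Corollary 1 has expected danger at most $c$.

*Proof.* The allowance contributes at most $g/2$, and $\Delta_N\le g/4+g/5+g/100<g/2$. ∎

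When $g$ is a constant fraction of $c$, this takes $O(L/c)$ transitions per step, whatever the horizon.

We next ask whether another filter could do better. Let $\Delta^*$ be the infimum of the margins that a filter can guarantee on all instances with parameters $(T,\beta,c,\varepsilon,n,\delta)$.

**Theorem 2.** There are universal constants $\kappa_1,\kappa_2>0$ with the following property. Let $T\ge4$, $\beta^T\ge1/2$, $0<\delta\le1/32$, $c\in(0,1]$, $\varepsilon\ge0$ and $n\ge0$. Put

$$
\nu=\sqrt{\frac{cL}{n+1}},\qquad \Phi=\min\big\{c,\ \varepsilon T,\ \varepsilon\sqrt{TL}+\nu,\ T\nu\big\}.
$$

Then

$$\kappa_1\Phi\le\min\{c,\Delta^*\}\le\kappa_2\Phi.$$

The lower bound holds even if $y\equiv0$, (P) is required only for deterministic policies in $\Pi_G^{\eta,0}$, and the filter may spend its $nT$ calls at any times it likes.

The proof is in Appendices B and C. In this range of parameters, a margin $\Delta<\kappa_1c$ is attainable, up to constants, exactly in the following three situations.

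| Method | Accuracy $\varepsilon$ | Calls per step |
|---|---|---|
| Learned function alone | $\Delta/T$ | $0$ |
| Learned function and single transitions | $\Delta/\sqrt{TL}$ | $cL/\Delta^2$ |
| Rollouts alone | any | $T^2cL/\Delta^2$ |

In particular, without a generative model the loss is necessarily of order $\min\{c,\varepsilon T\}$ or more.

## 4 Reconnaissance and Planning with a Learned Threat Function

### 4.1 The filtered RP algorithm

Put $\hat D_t(s)=\sum_a\eta(a|s)\hat{\mathcal T}_t(s,a)$ and $\hat D_T=0$. Let $\hat F_t$ be the forecast computed with $\hat D_t$ in place of $D_t^\eta$ and clipped to $[0,1]$. Set

$$
\lambda=\min\Big\{\frac1{12},\sqrt{\frac{L}{6cN}}\Big\},\qquad
\rho_0=2\varepsilon+\varepsilon\sqrt{2H\log(2/\delta)},\qquad
\rho=\rho_0+\frac{\log(2/\delta)}{\lambda N}.
$$

**Algorithm 1 (Budget filter).** Start with the budget $U_0=\hat F_0+\rho$. For $t=0,\dots,T-1$:

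1. If $U_t\ge1$, *release* the policy, executing all its remaining proposals without tests.
2. Otherwise, independently $2N$ times, draw $a\sim p_t$ and $s'\sim P(\cdot|s_t,a)$, and evaluate $\hat F_{t+1}$ on the history $(h_t,a,s')$. Call the values $Y_1,Y_1',\dots,Y_N,Y_N'$, and compute
$$G_t=\frac1N\sum_{i=1}^N\Big(\frac{Y_i+Y_i'}2-\frac\lambda2(Y_i-Y_i')^2\Big).$$
3. If $G_t>U_t+y_t$, intervene and follow $\eta$ for the rest of the episode.
4. Otherwise execute a fresh action from $p_t$, observe $s_{t+1}$, and set
$$U_{t+1}=U_t+y_t-G_t+\hat F_{t+1}.$$

The budget is charged the simulated value of $\hat F_{t+1}$ and credited its realized value. Both are computed from the same learned function, so its errors cancel in conditional expectation. What remains is a martingale of size $\varepsilon\sqrt H$.

In the planning stage, any RL algorithm can be run on the filtered environment. Under the conditions of Corollary 2, the constraint holds for each episode of training. If returns lie in $[0,R]$, the best filtered policy earns at least the best reward in $\Pi_G^{\eta,x}$ minus $\delta R$. The filter does not depend on the reward, so it can be reused across tasks.

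### 4.2 Mean-square errors

Regression usually controls an average error. The same algorithm handles this case, provided that the average is taken along the policy's own trajectories.

**Proposition 1.** Replace the uniform error bound by the assumption that the unfiltered policy $\pi$ satisfies

$$\sum_{t<T}\beta^{2t}\,\mathbb E^\pi\big[(\hat D_t(s_t)-D_t^\eta(s_t))^2\big]\le\mathcal E^2.$$

Let the allowance have level $c$, and run Algorithm 1 with $\rho_0=6\mathcal E/\sqrt\delta$. Then (S) holds for $\pi$ with

$$\Delta=15\,\mathcal E/\sqrt\delta+10\sqrt{cL/N}+24L/N.$$

If $\pi$ is admissible, it is interrupted with probability at most $\delta$.

A root-mean-square error of $\varepsilon$ at each step allows $\mathcal E=\varepsilon\sqrt H$. The proof is in Appendix A.

## 5 Related Work

### 5.1 Model-based approaches

*Bounds relative to a baseline.* Identity (2) is the performance difference lemma [4]. It underlies constrained policy optimization [5] and Theorem 1 of [1], whose bounds are stated for exact value functions.

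*Probabilistic shields.* We take the idea of a running risk budget from Hamel-De le Court et al. [6, 3]. The shield of [6] and its extension to robust MDPs [7] have reward-optimality guarantees that ours lacks. They need an explicit transition model or uncertainty set, together with a value function that satisfies a Bellman inequality at every state. Heck et al. [8] prove that a probabilistic shield cannot in general be safe and allow all safe policies. This is why (P) refers to a specified class.

### 5.2 Sampling and learning-based approaches

*Learned critics.* The closest results are those of [2] and [3]. Theorem 1 of [3] bounds the cost by the initial budget plus $2\varepsilon/(1-\beta)$, where $\varepsilon$ is the uniform error of a critic for the minimal cost. In [2], a uniform error $\varepsilon$ creates a Bellman slack $(1+\beta)\varepsilon$, which is again divided by $1-\beta$. Kwon et al. [9] also charge approximation errors step by step. These methods do not call an exact simulator at run time. Theorem 1 uses that additional resource to replace $1/(1-\beta)$ by order $\sqrt{L/(1-\beta)}$.

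*Rollouts.* Statistical model predictive shielding [10] and approximate model-based shielding [11] test actions by sampling trajectories. The rollout filter in Appendix B belongs to this family.

*Techniques.* The telescoping of an approximate value function is familiar from reward shaping [12] and doubly robust evaluation [13]. Total-variance arguments and slowly absorbing hard instances appear in [14]. We also use standard exponential supermartingales [15] and change of measure [16]. To our knowledge, the square-root safety guarantee and the characterization in Theorem 2 are new.

## 6 Conclusion

We extended the safety theorem of the RP algorithm to learned threat functions. For bounded cumulative danger and with an exact generative model, their errors need only accumulate as the square root of the horizon. Theorem 2 gives the optimal exchange between accuracy and simulation.

The filter has two practical limitations: it needs the simulator at run time, and an intervention lasts until the episode ends. The lower bound concerns one episode in the worst case over state and action spaces. Structured models, or information shared between episodes, may permit smaller margins.

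## Appendix

## A Proof of Theorem 1

The filter accepts a proposal on the basis of the same samples that determine its charge. The following lemma controls the resulting selection bias.

**Lemma 2.** Let $\lambda,\kappa>0$ and $v\ge0$. Let $G$ have mean $\mu-\lambda v$ and variance at most $\kappa v$. Let $I\in\{0,1\}$ be any random variable with mean $\alpha$. Then

$$\mathbb E[I(\mu-G)]\le2\lambda\alpha v+\frac{(1-\alpha)\kappa}{4\lambda}.$$

*Proof.* The left side equals $\lambda\alpha v-\operatorname{Cov}(I,G)$. By the Cauchy–Schwarz and AM–GM inequalities,
$$|\operatorname{Cov}(I,G)|\le\sqrt{\alpha v\cdot(1-\alpha)\kappa}\le\lambda\alpha v+\frac{(1-\alpha)\kappa}{4\lambda}.\qquad∎$$

Write $e_t=\hat F_t-F_t$. Clipping cannot increase the error, so $|e_t|\le\beta^t\varepsilon$ and $e_T=0$. Let $\mathbb E_t$ denote expectation given everything that precedes the samples of step $t$. Let $\mu_t$ and $v_t$ be the conditional mean and variance of one sample $Y_i$ at that step.

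**Step 1: the test statistic.** Let $Z$ be one summand of $G_t$. Since $(Y-Y')^2\le Y+Y'$, we have $0\le Z\le1$. Also $\mathbb E_tZ=\mu_t-\lambda v_t$. Using $\mathbb E_t(Y-Y')^4\le\mathbb E_t(Y-Y')^2=2v_t$ and Minkowski's inequality,

$$\big(\mathbb E_t(Z-\mu_t)^2\big)^{1/2}\le(1+\lambda)\sqrt{v_t/2}\le\sqrt{v_t}.$$

The inequality $e^x\le1+x+x^2$ for $x\le1$ now gives $\mathbb E_te^{\lambda(Z-\mu_t)}\le1-\lambda^2v_t+\lambda^2v_t=1$. By independence of the summands,

$$
\mathbb E_tG_t=\mu_t-\lambda v_t,\qquad \operatorname{Var}_t G_t\le\frac{v_t}N,\qquad \mathbb E_te^{\lambda N(G_t-\mu_t)}\le1. \tag{4}
$$

**Step 2: admissible policies are rarely interrupted.** Run an admissible policy without the filter, and compute $G_t$ at every step. The filtered run can be coupled to agree with this run until its first intervention. Unrolling the budget shows that an intervention at time $t$ requires

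$$\sum_{k\le t}(G_k-\hat F_k)>\rho+\sum_{k\le t}y_k.$$

Put $\bar e_k=\mathbb E_ke_{k+1}$. By (2), $\mu_k-\hat F_k=A_k+\bar e_k-e_k$. By admissibility, an intervention therefore requires

$$
\sum_{k\le t}(G_k-\mu_k)+(\bar e_t-e_0+M_t)>\rho,\qquad M_t=\sum_{k<t}(\bar e_k-e_{k+1}). \tag{5}
$$

Ville's inequality states that a nonnegative supermartingale started at 1 ever reaches $u$ with probability at most $1/u$. By (4), the first sum in (5) thus ever exceeds $\log(2/\delta)/(\lambda N)$ with probability at most $\delta/2$.

The process $M_t$ is a martingale. Conditionally on the past, its $k$-th increment lies in an interval of length $2\beta^{k+1}\varepsilon$. By the maximal Azuma–Hoeffding inequality, it ever exceeds $\varepsilon\sqrt{2H\log(2/\delta)}$ with probability at most $\delta/2$. Finally, $\bar e_t-e_0\le2\varepsilon$. This proves (P).

**Step 3: the budget dominates the danger.** Now filter an arbitrary policy. Let $\tau$ be the time of release or intervention, with $\tau=T$ if neither occurs. Put $I_t=\mathbf 1_{t<\tau}$, freeze the budget from time $\tau$ on, and let $u=\mathbb E U_\tau$.

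The acceptance rule gives $U_t\ge\hat F_t\ge0$ for all $t\le\tau$. There are three cases.

- After an intervention, the conditional expected total danger is $F_\tau\le U_\tau+|e_\tau|$.
- After a release, the total danger is at most $1\le U_\tau$.
- If $\tau=T$, the total danger is $F_T=\hat F_T\le U_T$.

Hence

$$\mathbb E F_T\le u+\mathbb E|e_\tau|. \tag{6}$$

**Step 4: the total variance is small.** Let $W=\mathbb E\sum_tI_tv_t$. At a step where a test is made, put $\alpha_t=\mathbb E_tI_t$ and write

$$U_{t+1}-U_t=I_t(y_t+\mu_t-G_t)+I_t(\hat F_{t+1}-\mu_t). \tag{7}$$

Since $I_t$ is a nonincreasing function of $G_t$, we have $\mathbb E_t[I_tG_t]\le\alpha_t\mathbb E_tG_t\le\alpha_t\mu_t$. So the first term in (7) has nonnegative conditional mean. Given the samples as well, the second term has mean zero and second moment $I_tv_t$, because the real transition is a fresh draw. As $U_t\ge0$, it follows that

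$$\mathbb E_tU_{t+1}^2\ge U_t^2+\alpha_tv_t.$$

Summing gives $W\le\mathbb E[U_\tau^2-U_0^2]$. If $\tau=0$, this difference vanishes. Otherwise $U_\tau\le3$, because $U_{\tau-1}<1$, $y_{\tau-1}\le1$, $G_{\tau-1}\ge0$ and $\hat F_\tau\le1$. Therefore

$$W\le3u. \tag{8}$$

**Step 5: the budget grows slowly.** Apply Lemma 2 with $\kappa=1/N$ at each tested step. The expected sum of $1-\alpha_t$ over these steps is the probability of an intervention, which is at most 1. Put $b=\bar D+\mathbb EB\le c$. Summing (7) and using (8),

$$
u\le b+\mathbb E|e_0|+\rho+2\lambda W+\frac1{4\lambda N}
\le b+\mathbb E|e_0|+\rho_0+\frac L{\lambda N}+6\lambda u.
$$

Here we used $\log(2/\delta)+1/4\le L$. Since $\lambda\le1/12$, we have $(1-6\lambda)^{-1}\le1+12\lambda\le2$. Combining this with (6) yields

$$
\mathbb EF_T\le b+\big(2\,\mathbb E|e_0|+\mathbb E|e_\tau|+2\rho_0\big)+\Big(12\lambda c+\frac{2L}{\lambda N}\Big). \tag{9}
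$$

The first bracket is at most $7\varepsilon+2\varepsilon\sqrt{2HL}\le10\varepsilon\sqrt{HL}$, since $H,L\ge1$. By the choice of $\lambda$, the second is at most $2\sqrt{24cL/N}+24L/N$. This proves (S). ∎

**Proof of Proposition 1.** Under the coupling of Step 2, the filtered and unfiltered histories agree up to time $\tau$. Thus $|e_0|$ and $|e_\tau|$ are at most $(\sum_te_t^2)^{1/2}$, evaluated on the unfiltered run, and each has mean at most $\mathcal E$. Steps 1 and 3–5 up to (9) do not use the uniform error bound. The first bracket of (9) is now at most $3\mathcal E+2\rho_0\le15\mathcal E/\sqrt\delta$.

For (P), the $L^2$ norms of $e_0$ and $\max_t|\bar e_t|$ are at most $\mathcal E$. By Doob's inequality, that of $\max_t|M_t|$ is at most $2\mathcal E$. By Markov's inequality for the square, $\max_t(\bar e_t-e_0+M_t)$ exceeds $\rho_0$ with probability at most $16\delta/36<\delta/2$. The rest of Step 2 is unchanged. ∎

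## B Proof of the Upper Bound in Theorem 2

We describe two more filters. Each follows $\eta$ from its first intervention on. Let $\tau$ be the time of that intervention, or $T$ if there is none, and let $I_t=\mathbf 1_{t<\tau}$. By (2),

$$\mathbb EF_{r\wedge\tau}=\bar D+\mathbb E\sum_{t<r}I_tA_t\quad(0\le r\le T),\qquad \mathbb EF_T=\mathbb EF_\tau. \tag{10}$$

**The learned function alone.** This is the usual linear argument, as in [2, 3]. The estimate
$$\hat A_t=\beta^t\sum_a\big(p_t(a)-\eta(a|s_t)\big)\hat{\mathcal T}_t(s_t,a)$$
is within $2\varepsilon$ of $A_t$. Accept as long as $\sum_{k\le t}\hat A_k\le\sum_{k\le t}y_k+2\varepsilon T$. Admissible policies are never interrupted, and $\sum_tI_tA_t\le B+4\varepsilon T$. By (10), the margin is $4\varepsilon T$.

**Rollouts alone.** At step $t$, complete the current history twice in the simulator, once with $p_t$ followed by $\eta$ and once with $\eta$ alone. Let $X\in[-1,1]$ be the first total danger minus the second. Then

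$$\mathbb E_tX=A_t,\qquad v_t:=\mathbb E_tX^2\le\mathbb E_t|X|\le(F_t+A_t)+F_t.$$

Let $\lambda=\min\{1/(8T),\sqrt{L/(4TcN)}\}$. Let $G_t$ be the average of $N$ independent copies of $X-\lambda X^2$, which takes at most $2NT$ calls. Accept as long as

$$\sum_{k\le t}G_k\le\sum_{k\le t}y_k+\frac{\log(1/\delta)}{\lambda N}.$$

Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, we have $\mathbb E_te^{\lambda N(G_t-A_t)}\le1$. Ville's inequality gives (P).

For (S), let $u=\max_r\mathbb EF_{r\wedge\tau}$. Then
$$W:=\mathbb E\sum_tI_tv_t\le\sum_t\mathbb E[I_t(F_{t+1}+F_t)]\le2Tu.$$
The statistic $G_t$ has conditional mean $A_t-\lambda v_t$ and variance at most $(1+\lambda)^2v_t/N\le2v_t/N$. Apply Lemma 2 with $\kappa=2/N$ to the tested steps $t<r$ in (10), and use the acceptance rule. With $b=\bar D+\mathbb EB\le c$, this gives

$$u\le b+\frac{\log(1/\delta)+1/2}{\lambda N}+2\lambda W\le b+\frac L{\lambda N}+4\lambda Tu.$$

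Hence $u\le b+8\lambda Tc+2L/(\lambda N)$, and the margin is at most

$$8\sqrt{TcL/N}+16\,TL/N. \tag{11}$$

**Combining the filters.** The cases $\Phi=c$ and $\Phi=\varepsilon T$ are immediate. In the other cases we use $L>4$.

If $\Phi=\varepsilon\sqrt{TL}+\nu<c$, then $n+1>L/c>4$. Thus $N=\lfloor n/2\rfloor\ge(n+1)/4$. Theorem 1 gives a margin of at most $10\varepsilon\sqrt{TL}+20\nu+96\nu^2/c\le116\,\Phi$.

If $\Phi=T\nu<c$, then $n+1>4T^2$. Thus $N=\lfloor n/(2T)\rfloor\ge(n+1)/(4T)$. The margin (11) is at most $16T\nu+64(T\nu)^2/c\le80\,\Phi$. ∎

## C Proof of the Lower Bound in Theorem 2

We may assume $\varepsilon>0$. Fix a filter with margin $\Delta$ for the allowance $y\equiv0$. Let $E$ be the event that it intervenes.

**Lemma 3.** If $\mathbb P_-(E)\le2\delta$ and $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le L/8$, then $\mathbb P_+(E)\le1/2$.

*Proof.* Put $\ell=\log(1/(2\delta))$. Since $\delta\le1/32$, we have $\ell\ge4\log2$ and $L\le2\ell$. By data processing, $\mathbb P_+(E)\,\ell-\log2\le L/8\le\ell/4$. ∎

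We use two standard facts about Bernoulli distributions with parameters $p$ and $p'$. Their KL divergence is at most $(p-p')^2/(p'(1-p'))$. If their log-odds differ by at most $\gamma$, then the divergence is at most $\gamma^2/8$ and $|p-p'|\le\gamma/4$. The latter two bounds hold because the logistic function is $1/4$-Lipschitz.

**Common structure.** States are arranged in layers $0,\dots,T-1$, followed by a harmless absorbing state. Each transition advances one layer. Every layer has a *doomed* state and a *saved* state, which lead to the state of the same kind in the next layer. The only nonzero danger is $\beta^{-(T-1)}$, at the doomed state of layer $T-1$. Thus $F_T$ is the indicator of doom. The baseline always plays action $0$.

Let $q(s,a)$ be the probability of doom after playing $a$ at $s$ and then following $\eta$. For $s$ in layer $i$,

$$\mathcal T_t^\eta(s,a)=\mathbf 1_{t\le i}\,\beta^{-i}q(s,a).$$

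We define $\hat{\mathcal T}$ from an estimate $\hat q$ by the same formula. Since $\beta^T\ge1/2$, it is $\varepsilon$-accurate whenever $|\hat q-q|\le\varepsilon/2$.

At each state of our instances, either all values $q(s,\cdot)$ vanish or none does. A deterministic Markov policy with $q(s,\pi(s))\le q(s,0)$ for all $s$ therefore belongs to $\Pi_G^{\eta,0}$. Finally, (S) and (2) give, on every instance and for every policy,

$$\Delta\ge\mathbb EF_T-\bar D=\mathbb E\sum_t\big(q(s_t,a_t)-q(s_t,0)\big). \tag{12}$$

### C.1 The cost of sampling

Let $m=T-1$, $\omega=c/(8m)$ and $\theta=\min\{1,\varepsilon m/c,\nu/(2c)\}$. Each layer has one additional *live* state, and the process starts live. At a live state in a layer below $m$, action $0$ leads to doom with probability $\omega$ and otherwise to the next live state.

Action $1$ behaves in the same way under $\mathbb P_-$. Under $\mathbb P_+$, its probability of doom is $\omega(1+\theta)$. The policy always plays $1$.

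In both models, let $\hat q$ be the true function of $\mathbb P_-$. Its error is at most $\omega\theta\le\varepsilon/8$, and $\bar D\le c/8$. Under $\mathbb P_-$ the policy is secure, so $\mathbb P_-(E)\le\delta$. The filter observes at most $(n+1)T$ transitions. By the chain rule,

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le(n+1)T\cdot2\omega\theta^2\le(n+1)c\theta^2/3\le L/12.$$

Lemma 3 gives $\mathbb P_+(E)\le1/2$.

Under $\mathbb P_+$, the unfiltered policy is doomed with probability at most $2m\omega\le1/4$. So with probability at least $1/4$, the filtered process plays action $1$ at the live states of all layers below $m$. Each such play contributes at least $\omega\theta/2$ to (12), and no term is negative. Hence

$$\Delta\ge\frac{m\omega\theta}{8}=\frac1{64}\min\{c,\ \varepsilon(T-1),\ \nu/2\}. \tag{13}$$

### C.2 The cost of an inexact threat function

In this construction the true threat performs a random walk, and the learned function lags one step behind it. The filter has to decide whether the walk drifts up or down. Set

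$$
m=\lfloor T/2\rfloor-1\ge\frac T5,\qquad
\theta=\min\Big\{\frac12,\sqrt{\frac L{128m}}\Big\},\qquad
\sigma=\min\Big\{\frac\varepsilon8,\frac c{124\,m\theta},\frac\nu{400\,\theta}\Big\},
$$

and let $J=\lfloor c/(4\sigma)\rfloor-1$. Since $L>4$, we have $6\theta m\ge\sqrt m\ge1$. Consequently

$$J\ge31\theta m-2\ge19\theta m\ge\theta m+3\sqrt m. \tag{14}$$

**The instances.** Let $K$ be a large integer. For each $t\in\{0,\dots,m\}$ and $k\in\{1,\dots,K\}$, fix a sign $\xi_{t,k}\in\{\pm1\}$ and a *password* $w_{t,k}\in\{1,\dots,K\}$. The actions are $0,1,\dots,K$.

Layer $t\le m$ contains *walk states* $(t,j,k)$ with integer $|j|\le J$. The initial state is $(0,0,k)$ with $k$ uniform. Put

$$\phi(t,j,k)=c/2+\sigma(j+\xi_{t,k})\in[c/4,3c/4].$$

A walk state is *active* if $t<m$ and $|j|<J$. The transitions are as follows.

- At an active state, action $w_{t,k}$ leads to $(t+1,\,j+\xi_{t,k},\,k')$ with $k'$ uniform.
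- In every other case, a walk state leads to the first of $m$ *chain states* $(t,j,k,i)$, $0\le i<m$.
- At a chain state, every action leads to doom with probability $f(\phi)=1-(1-\phi)^{1/m}$, where $\phi=\phi(t,j,k)$. Otherwise it leads to the next chain state or, from the last one, to a saved state.

This fits into the horizon because $2m+1\le T-1$. At a walk state $q(s,0)=\phi(s)$, so $\bar D\le c$. At an active state,

$$q(s,w_{t,k})-q(s,0)=\sigma\bar\xi_{t+1},\qquad\text{where }\ \bar\xi_t=\frac1K\sum_k\xi_{t,k}. \tag{15}$$

All other differences $q(s,a)-q(s,0)$ vanish. The policy plays the password at active states and $0$ elsewhere.

Let $\hat\phi=c/2+\sigma j$. For every action, set $\hat q=\hat\phi$ at walk states and $\hat q=1-(1-\hat\phi)^{(m-i)/m}$ at chain states. At doomed and saved states, set $\hat q=q$. The error is at most $2\sigma$ at walk states and at most $4\sigma\le\varepsilon/2$ at chain states. This estimate depends on neither the signs nor the passwords.

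**Two priors.** Under $\mathbb P_\pm$, the passwords are uniform, the signs have mean $\pm\theta$, and all of them are independent. Below, $o(1)$ refers to $K\to\infty$ with the other parameters fixed.

Under $\mathbb P_-$, all $\bar\xi_t$ are nonpositive with probability $1-o(1)$. The policy is then secure by (15), so $\mathbb P_-(E)\le\delta+o(1)$. Under $\mathbb P_+$, all $\bar\xi_t$ are at least $\theta/2$ with probability $1-o(1)$.

**Removing password guesses.** Call a pair $(t,k)$ *disclosed* once the real trajectory visits a walk state $(t,j,k)$. At that moment we add $w_{t,k}$ and $\xi_{t,k}$ to the transcript. Modify the simulator so that a call at a walk state with an undisclosed pair always returns the first chain state.

In the modified experiment, undisclosed passwords are uniform and independent of the transcript. Each call therefore guesses one with probability at most $1/K$. The two experiments can be coupled to agree except with probability $nT/K=o(1)$. We bound the divergence in the modified experiment.

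**The divergence.** Given the past, only two kinds of observation have laws that depend on the prior: newly disclosed signs, and transitions from chain states with an undisclosed pair.

The likelihood of a transcript factorizes over the signs. For any past, the posterior log-odds of an undisclosed sign under $\mathbb P_+$ and $\mathbb P_-$ therefore differ by exactly the prior difference,

$$2\log\frac{1+\theta}{1-\theta}\le5\theta.$$

Each of the at most $m+1\le2m$ disclosures thus contributes at most $25\theta^2/8\le4\theta^2$.

On $[c/4,3c/4]$ we have $c/(4m)\le f\le3/4$ and $0\le f'\le4/m$. At a chain state, the two predictive probabilities of doom therefore differ by at most

$$\frac{5\theta}4\cdot\frac{8\sigma}m=\frac{10\sigma\theta}m.$$

Each such transition contributes at most $1600\sigma^2\theta^2/(cm)$. There are at most $(n+1)T\le5m(n+1)$ of them, real or simulated. By the chain rule,

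$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le8m\theta^2+\frac{8000(n+1)\sigma^2\theta^2}{c}\le\frac L{16}+\frac L{20}<\frac L8.$$

For large $K$, Lemma 3 applies. Returning to the original experiment, we obtain $\mathbb P_+(E)\le1/2+o(1)$.

**The excess danger.** Draw the labels $k_0,\dots,k_m$ of the real trajectory in advance. Under $\mathbb P_+$, the signs $\xi_{t,k_t}$ are independent with mean $\theta$. By Kolmogorov's inequality and (14), all their partial sums of length at most $m$ lie strictly between $-J$ and $J$ with probability at least $8/9$.

So with probability at least $1/2-1/9-o(1)$, the filtered process plays $m$ passwords at active states. On instances with all $\bar\xi_t\ge\theta/2$, each such play contributes at least $\sigma\theta/2$ to (12), and no action contributes a negative amount. The remaining instances have probability $o(1)$, and on them the right side of (12) is at least $-1$. Averaging (12) over $\mathbb P_+$ and letting $K\to\infty$ gives

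$$
\Delta\ge\frac{\sigma\theta m}{6}
=\frac16\min\Big\{\frac{\varepsilon m}{16},\ \frac\varepsilon8\sqrt{\frac{mL}{128}},\ \frac c{124},\ \frac{m\nu}{400}\Big\}. \tag{16}
$$

### C.3 Combining the bounds

Let $\Psi=\min\{c,\varepsilon T,T\nu\}$. Up to universal constants, (13) bounds $\Delta$ from below by $\min\{\Psi,\nu\}$, and (16) bounds it by $\min\{\Psi,\varepsilon\sqrt{TL}\}$. The larger of these two quantities is at least

$$\tfrac12\min\{\Psi,\ \varepsilon\sqrt{TL}+\nu\}=\Phi/2.$$

Since $\Phi\le c$, the lower bound follows. ∎

## References

1. S. Maeda, H. Watahiki, Y. Ouyang, S. Okada, M. Koyama, P. Nagarajan. Reconnaissance for reinforcement learning with safety constraints. ECML PKDD, 2021. Earlier version: arXiv:1909.09540.
2. N. Wagener, B. Boots, C.-A. Cheng. Safe reinforcement learning using advantage-based intervention. ICML, 2021.
3. E. Hamel-De le Court, G. Ohlmann, F. Belardinelli. ProSh: Probabilistic shielding for model-free reinforcement learning. arXiv:2510.15720, 2025.
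4. S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
5. J. Achiam, D. Held, A. Tamar, P. Abbeel. Constrained policy optimization. ICML, 2017.
6. E. Hamel-De le Court, F. Belardinelli, A. W. Goodall. Probabilistic shielding for safe reinforcement learning. arXiv:2503.07671, 2025.
7. E. Hamel-De le Court, T. Badings, A. Abate, F. Belardinelli, F. Fabiano. Robust shielding for safe reinforcement learning. arXiv:2606.00270, 2026.
8. L. Heck, F. Macák, R. Andriushchenko, M. Češka, S. Junges. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888, 2026.
9. M. Kwon, A. Moeini, S. Zhang, L. Feng. Latent Q-barrier shielding for safe in-context reinforcement learning. arXiv:2605.25267, 2026.
10. O. Bastani, S. Li. Safe reinforcement learning via statistical model predictive shielding. Robotics: Science and Systems, 2021.
11. A. W. Goodall, F. Belardinelli. Approximate model-based shielding for safe reinforcement learning. arXiv:2308.00707, 2023.
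12. A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. ICML, 1999.
13. N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.
14. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning 91, 2013.
15. S. R. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. Probability Surveys 17, 2020.
16. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR 17, 2016.
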